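\documentclass[a4paper,11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\SBV}{SBV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A sharp threshold for the Cantor part of minimizers\\ with power-type nonlinear total variation}
\author{Claude}
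\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar minimizers of $\TV_{\phi,\theta}(u)+\lambda\|u-g\|_p^\gamma$ with bounded input $g$ are studied in any dimension $n$. The bulk and jump densities are of power type: $\phi''(t)\asymp(1+t)^{-1-a}$, and $t-\theta(t)\asymp t^{1+b}$ near $0$. For $0<\gamma\le1$ and $1\le p\le n/(n-1)$, every minimizer belongs to $\SBV$ if $1/\gamma<1/b+1/(pa)$. Under the opposite strict inequality, an input with Cantor part is constructed which is the unique minimizer for large $\lambda$. Equality gives $\SBV$ minimizers when $a\ge1$ and $p<\infty$. In particular, the $L^1$ fidelity excludes Cantor parts exactly when $1/a+1/b\ge1$. Under this last condition, bounded $\SBV$ inputs have only $\SBV$ minimizers for all $1\le p<\infty$ and $\gamma>0$. Without fidelity, bounded local minimizers are in $\SBV$ if $1/a+1/b>1/2$.
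\end{abstract}

\tableofcontents

\section{Introduction}

Total variation regularization of images goes back to Rudin, Osher, and Fatemi \cite{ROF}. A natural nonlinear variant charges slopes through a convex function $\phi$ and jumps through a concave function $\theta$:
\[
\TV_{\phi,\theta}(u)=\int_\Omega\phi(|\nabla u|)\dd x+|D^cu|(\Omega)+\int_{J_u}\theta(|[u]|)\dd\Hn,
\qquad \phi'(\infty)=\theta'(0)=1.
\]
Functionals of this form are also the relaxed energies of cohesive fracture in antiplane shear \cite{BBB,BDG}. The middle term is imposed by lower semicontinuity and describes neither an edge nor a crack. One would therefore like to know whether minimizers ever use it.

Given a bounded open set $\Omega\subset\R^n$, an input $g\in L^\infty(\Omega)$, $\lambda,\gamma>0$, and $p\in[1,\infty]$, consider
\[
F(u)=\TV_{\phi,\theta}(u)+\lambda\|u-g\|_p^\gamma,\qquad u\in\BV(\Omega).
\]
Lussardi, Morandotti, and Stra \cite{LMS} studied $F$ on an interval and raised the following questions.
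\begin{enumerate}[label=Q\arabic*:]
\item Are there minimizers outside $\SBV$?
\item When does the input itself minimize $F$?
\item Does an input in $\SBV$ have a minimizer in $\SBV$?
\end{enumerate}
For the linear total variation they answered Q1 positively, by finding inputs with Cantor part which are minimizers. They left Q3 open, and suggested that in the nonlinear case Q2 might be governed by the behavior of the densities at $0$ and at $\infty$.

We take up these questions in every dimension, for densities with
\[
\phi''(t)\asymp(1+t)^{-1-a}\quad(t\ge0),\qquad t-\theta(t)\asymp t^{1+b}\quad(0\le t\le1),\qquad a,b>0;
\]
see Definition~\ref{def:type}. For $\gamma\le1$ and $p\le n/(n-1)$, the answer to Q1 changes at the threshold
\begin{equation}\label{eq:threshold}
\frac1\gamma=\frac1b+\frac1{pa}.
\end{equation}
Here is a heuristic explanation. Suppose that a Cantor part consists of layers of height $h$ and thickness $\delta h$. Spreading the derivative over each layer saves an energy of order $\delta^a$. Collapsing each layer to a jump saves $h^b$. Either move costs $(h\delta^{1/p})^\gamma$ in fidelity, and the three quantities balance at \eqref{eq:threshold}. Thus the two nonlinearities can together exclude a Cantor part which neither excludes alone.

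For $n=1$ and without fidelity, Braides, Dal Maso, and Garroni \cite{BDG} proved that strict concavity of $\theta$ excludes Cantor parts. Giga, Kubo, Kuroda, Okamoto, and Sakakibara \cite{GKKOS} obtained piecewise constant minimizers for $n=1$, $\phi(t)=t$, uniformly concave $\theta$, and quadratic fidelity with continuous input. In higher dimension, Dal Maso and Garroni \cite{DG} stated the expectation that $D^cu=0$ for an eventually affine $\phi$, and proved a gradient bound where $u$ is of class $C^1$. Crismale and Friedrich \cite{CF} recently described $\SBV$ regularity for cohesive energies in higher dimension as seemingly out of reach.

More is known for the convex problem $\theta(t)=t$, where $1+a$ is the exponent of $\mu$-ellipticity. Without fidelity the threshold for $W^{1,1}$ regularity is $a=2$ \cite{Bil,BS,Gm}, while for one-dimensional denoising the critical exponent is $a=1$ \cite{FMT}. These values are the formal limits, as $b\to\infty$, of our conditions $1/a+1/b>1/2$ and $1/a+1/b\ge1$.

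The obstacle in higher dimension is that jumps may be dense near the Cantor part. Smoothing destroys them, and can lose far more than $h^b$. We therefore remove the jumps from the region of smoothing one generation at a time, the largest first. At each scale, minimality shows that the steep layers of $u$ are almost flat. It is then cheap to cut them out before passing to the next scale. The cost of the cutoffs obeys a contraction, and the total mass that is cut out is controlled by $|D^ju|$ up to a small error.

Several ingredients are borrowed. Our smoothing operator is in the spirit of de Rham \cite{dR}. Opposite inner variations were combined with convexity by Valkonen \cite{Val} and by Chambolle and {\L}asica \cite{CL}. Jumps are opened along level sets in \cite{DG}. Lemma~\ref{lem:truncation} is a De Giorgi truncation argument of the kind used in free discontinuity problems \cite{DCL}.

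Section~\ref{sec:prelim} fixes the notation and proves two technical lemmas. Section~\ref{sec:regular} contains the regularity theorem and its consequences. Section~\ref{sec:cantor} constructs the minimizers with Cantor part.

\subsection{Main results and open questions}

All our results concern scalar functions and power-type densities, in any dimension.
\begin{itemize}
\item No Cantor part. Let $g$ be bounded, $0<\gamma\le1$, and $1\le p\le n/(n-1)$. By Theorem~\ref{thm:sbv} and Corollary~\ref{cor:min}, every minimizer of $F$ is in $\SBV$ if $1/\gamma<1/b+1/(pa)$. The same holds in case of equality if $a\ge1$ and $p<\infty$. Theorem~\ref{thm:sbv} also covers bounded local minimizers of $\TV_{\phi,\theta}$ alone when $1/a+1/b>1/2$.
\item Cantor part. If $0<\gamma\le1$, $p\in[1,\infty]$, and $1/\gamma>1/b+1/(pa)$, Theorem~\ref{thm:cantor} provides a H\"older continuous input with Cantor part which is the unique minimizer for large $\lambda$. Hence \eqref{eq:threshold} is sharp.
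\item Preservation of $\SBV$. If $1/a+1/b\ge1$, Corollary~\ref{cor:Q3} answers Q3 positively for bounded inputs on Lipschitz domains, for all $p\in[1,\infty)$ and $\gamma>0$. This includes both pairs of densities used as examples in \cite{LMS}.
\end{itemize}

We do not determine the threshold for $p>n/(n-1)$ or for $\gamma>1$, nor the case of equality when $a<1$ or $p=\infty$. We do not settle Q3 when $1/a+1/b<1$ or $p=\infty$, apart from the cases covered by Corollary~\ref{cor:min}. Vector-valued maps and the eventually affine densities of \cite{DG} lie outside our assumptions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic properties}

We follow \cite{AFP} for functions of bounded variation, and use without further comment the chain rule, the coarea formula, and the Sobolev and Poincar\'e inequalities. We write $Du=D^au+D^cu+D^ju$ and $D^su=D^cu+D^ju$. The density of $D^au$ is $\nabla u$, and $u\in\SBV(\Omega)$ means $D^cu=0$. We set $1/\infty=0$, and $n/(n-1)=\infty$ if $n=1$.

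\begin{definition}\label{def:type}
Let $a,b>0$. Let $\phi,\theta:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\phi(0)=\theta(0)=0$. The pair $(\phi,\theta)$ is \emph{of type $(a,b)$} if $\phi\in C^2([0,\infty))$, $\phi(t)/t\to1$ as $t\to\infty$, $\theta$ is concave, and for some $L\ge1$
\begin{align*}
L^{-1}(1+t)^{-1-a}&\le\phi''(t)\le L(1+t)^{-1-a}&&\text{for }t\ge0,\\
L^{-1}t^{1+b}&\le t-\theta(t)\le Lt^{1+b}&&\text{for }0\le t\le1.
\end{align*}
\end{definition}

A pair of type $(a,b)$ is fixed throughout the paper. Put
\[
\psi(t)=t-\phi(t),\qquad\rho(t)=t-\theta(t),\qquad w(t)=t\psi'(t).
\]
The function $\psi$ is concave and increasing, and
\begin{equation}\label{eq:basic}
\psi'(t)\asymp(1+t)^{-a},\quad t^2\phi''(t)\le Cw(t)\le Ct,\quad\phi(t)\ge\frac t2-C,\quad0\le\rho(t)\le\min\{t,Lt^{1+b}\}.
\end{equation}
In particular, $\psi'$, $\phi''$, and $w$ change by a bounded factor when their argument does. We abbreviate $E=\TV_{\phi,\theta}$ and split $E(v)=\TV_\phi(v)-R(v;\Omega)$, where
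\[
\TV_\phi(v)=\int_\Omega\phi(|\nabla v|)\dd x+|D^sv|(\Omega),\qquad R(v;A)=\int_{J_v\cap A}\rho(|[v]|)\dd\Hn.
\]

\begin{definition}\label{def:almost}
Let $\Lambda\ge0$. A function $u\in\BV(\Omega)\cap L^\infty(\Omega)$ is a \emph{$(\Lambda,p,\gamma)$-minimizer} if
\begin{equation}\label{eq:almost}
E(u)\le E(v)+\Lambda\|v-u\|_p^\gamma
\end{equation}
for every $v\in\BV(\Omega)\cap L^\infty(\Omega)$ such that $v-u$ has compact support in $\Omega$.
\end{definition}

Until the end of Section~\ref{sec:iteration} we fix $u\in\BV(\Omega)\cap L^\infty(\Omega)$ and a Borel field of unit vectors $\nu$ with $Du=\nu|Du|$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $n,\phi,\theta,\Lambda,p,\gamma,\|u\|_\infty$, and $|Du|(\Omega)$. For a unit vector $e$, let $\pi_e\xi=\xi-(\xi\cdot e)e$. Note that $|\pi_e\xi-\pi_{e'}\xi|\le2|e-e'||\xi|$.

An \emph{$\ell$-net} of a bounded set is a maximal subset whose points are at mutual distance at least $\ell$. The open balls of radius $\ell$ centered at these points cover the set. Those of radius $\ell/2$ are disjoint. Those of radius $2\ell$ can be divided into $C(n)$ families of disjoint balls.

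\subsection{Technical results}

\begin{definition}
Let $0<\tau\le h$. A point $z$ is \emph{$(h,\tau)$-mild} if the ball $B=B(z,\tau/64)$ satisfies $B\Subset\Omega$ and $|Du|(B)\le h\tau^{n-1}$.
\end{definition}

Let $u_B$ be the mean of $u$ on such a ball. For finite $p\in[1,n/(n-1)]$, the Sobolev--Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\int_B|u-u_B|^p\dd x\le C\tau^{n-p(n-1)}|Du|(B)^p\le Ch^{p-1}\tau\,|Du|(B).
\end{equation}
The first lemma shows that removing tall jumps near a mild point lowers the energy.

\begin{lemma}\label{lem:truncation}
There is a constant $C_0$ with the following property. If $z$ is $(h,\tau)$-mild and $B=B(z,\tau/64)$, then there is $v\in\BV(\Omega)$, equal to $u$ outside a compact subset of $B$, such that $|v-u|\le|u-u_B|$ and
\[
E(u)-E(v)\ge c\int_{B(z,\tau/128)\cap\{|[u]|>C_0h\}}|[u]|\dd\Hn.
\]
\end{lemma}

\begin{proof}
Put $\ell=\tau/64$, $B_s=B(z,s)$, $J=1+2\|u\|_\infty$, and $c_1=\theta(J)/(2J)\in(0,1/2]$. Let $M$ be a large constant and $C_0=4M/c_1\ge8M$. If $C_0h\ge J$ we take $v=u$, so we may assume $4Mh<\theta(J)/2$. By concavity,
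\[
\theta(t)-\theta(t')\ge c_1(t-t')\qquad\text{if }0\le t'\le t\le J\text{ and }t'\le4Mh.
\]
Subtracting a constant, assume $u_B=0$. For $s\in[\ell/2,\ell]$ define
\[
t_s=Mh(2-s/\ell),\qquad S_s=\operatorname{sign}(u)(|u|-t_s)_+,\qquad A_s=B_s\cap\{|u|>t_s\},
\]
as well as $v_s=u-\mathbf 1_{B_s}S_s$ and $y(s)=\int_{B_s}|S_s|\dd x$. The function $y$ is Lipschitz, and for almost every $s$
\[
y'(s)=\int_{\partial B_s}|S_s|\dd\Hn+\frac{Mh}\ell|A_s|.
\]
The jumps of $v_s$ inside $B_s$ are at most $2t_s\le4Mh$. Since $h\ge\ell$, for $M$ large the chain rule and \eqref{eq:basic} give, for almost every $s$,
\[
E(u)-E(v_s)\ge c_1|DS_s|(B_s)-C|A_s|-\int_{\partial B_s}|S_s|\dd\Hn\ge c_1|DS_s|(B_s)-y'(s).
\]
Where $|[u]|>C_0h$ we have $|[S_s]|\ge|[u]|/2$. Hence we can take $v=v_s$ if $y'(s)\le\frac{c_1}2|DS_s|(B_s)$ on a set of positive measure. If $y(\ell/2)=0$, we can take $v=u$.

Suppose that neither alternative holds. Then $|D(\mathbf 1_{B_s}S_s)|(\R^n)\le Cy'(s)$ almost everywhere. By the H\"older and Sobolev inequalities,
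\[
0<y(s)\le C|A_s|^{1/n}y'(s)\le C\Bigl(\frac\ell{Mh}\Bigr)^{1/n}y'(s)^{1+1/n}.
\]
Integration yields $y(\ell)\ge cMh\ell^n$, whereas $y(\ell)\le Ch\ell^n$ by \eqref{eq:poincare} with $p=1$. These two constants do not depend on $M$, so this is impossible for $M$ large.
\end{proof}

The second lemma provides a smooth indicator of the region where $u$ is steep. It varies little along the layers of $u$ when these are almost flat.

\begin{lemma}\label{lem:indicator}
Let $0<\tau\le h$. There is a smooth function $f:\{z\in\Omega:\dist(z,\partial\Omega)>\tau\}\to[0,1]$ such that, for every $z$ and every unit vector $e$:
\begin{enumerate}
\item if $f(z)<1$, then $z$ is $(h,\tau)$-mild;
\item $|Du|(B(z,\tau/8))\ge f(z)h\tau^{n-1}$;
\item $\tau|\nabla f(z)|\le C$ and $\displaystyle\tau^2|\pi_e\nabla f(z)|^2\le\frac C{h\tau^{n-1}}\int_{B(z,\tau/8)}|\nu-e|^2\dd|Du|$.
\end{enumerate}
\end{lemma}

\begin{proof}
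Take $\chi\in C_c^\infty(B(0,\tau/16);[0,1])$ with $\chi=1$ on $B(0,\tau/32)$ and $|\nabla\chi|\le C/\tau$. Set
\[
H(z)=\frac1{h\tau^{n-1}}\int\chi^2(x-z)\dd|Du|(x),
\]
and let $f$ be a standard mollification of $\min\{H,1\}$ with radius $\tau/64$. If $z$ is not mild, then $H\ge1$ on $B(z,\tau/64)$, which proves (i). Property (ii) and the first bound in (iii) are immediate.

Let $e'\perp e$ be a unit vector and $\varphi\in C_c^\infty(\Omega)$. By the symmetry of second derivatives,
\[
\int\partial_{e'}\varphi\,(e\cdot\nu)\dd|Du|=\int\partial_e\varphi\,(e'\cdot\nu)\dd|Du|.
\]
Both $1-e\cdot\nu$ and $|e'\cdot\nu|$ are at most $|\nu-e|$, so
\[
\Bigl|\int\partial_{e'}\varphi\dd|Du|\Bigr|\le2\int|\nabla\varphi||\nu-e|\dd|Du|.
\]
With $\varphi=\chi^2(\cdot-z)$, the Cauchy--Schwarz inequality gives
\[
\tau^2|\pi_e\nabla H(z)|^2\le\frac{CH(z)}{h\tau^{n-1}}\int_{B(z,\tau/16)}|\nu-e|^2\dd|Du|.
\]
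Since $\nabla\min\{H,1\}=\mathbf 1_{\{H<1\}}\nabla H$ almost everywhere, (iii) follows by mollification.
\end{proof}

\section{The minimizers have no Cantor part}\label{sec:regular}

\begin{theorem}\label{thm:sbv}
Let $(\phi,\theta)$ be of type $(a,b)$, let $0<\gamma\le1$ and $1\le p\le n/(n-1)$, and let $u\in\BV(\Omega)\cap L^\infty(\Omega)$ be a $(\Lambda,p,\gamma)$-minimizer. Then $u\in\SBV(\Omega)$ in each of the following cases:
\begin{enumerate}
\item $1/\gamma<1/b+1/(pa)$;
\item $1/\gamma=1/b+1/(pa)$, $a\ge1$, and $p<\infty$;
\item $\Lambda=0$ and $1/a+1/b>1/2$.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:scale} we construct two competitors at a given scale, and the cutoff for the next scale. These constructions do not use minimality. We iterate them in Section~\ref{sec:iteration}.

\subsection{Competitors at a single scale}\label{sec:scale}

Fix an open set $U\subset\Omega$ and put $\mu=|Du|(U)$. Let $\bar\delta\le1$ be a small constant, chosen in the proof of Lemma~\ref{lem:defect}. A triple $(h,\tau,\eta)$ is \emph{admissible} if
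\[
0<h\le1,\qquad0<\delta:=\tau/h\le\bar\delta,\qquad\eta\in C_c^\infty(U;[0,1]),\qquad\dist(\operatorname{supp}\eta,\partial U)>2\tau,
\]
and the function $r=\tau\eta$ satisfies $|\nabla r|\le1/100$. We fix such a triple. The constants below do not depend on it, nor on $U$. The \emph{cost of the cutoff} is
\begin{equation}\label{eq:G}
G=G(\tau,\eta)=\int_U\max_{|z-x|\le\tau}|\pi_{\nu(x)}\nabla r(z)|^2\dd|Du|(x)+\int_U|\nabla r|^2w(|\nabla u|)\dd x.
\end{equation}
With $f$ as in Lemma~\ref{lem:indicator}, define the sets $T\subset Z'\subset Z\subset O$ by
\[
O=\{\eta>0\},\quad Z=\{\eta\ge\tfrac14,\ f\ge\tfrac18\},\quad Z'=\{\eta\ge\tfrac38,\ f\ge\tfrac3{16}\},\quad T=\{\eta\ge\tfrac12,\ f\ge\tfrac14\}.
\]
Since $\tau|\nabla\eta|+\tau|\nabla f|\le C$, there is a constant $c_0\in(0,1/128]$ such that
\begin{equation}\label{eq:c0}
B(z,c_0\tau)\subset Z'\qquad\text{for every }z\in T.
\end{equation}
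We also fix a smooth $\Theta:\R\to[0,1]$ with $\Theta=0$ on $(-\infty,1/2]$ and $\Theta=1$ on $[3/4,\infty)$.

\paragraph{Smoothing}
For $|y|<1$, the map $\Phi_y(x)=x+r(x)y$ is a diffeomorphism of $\R^n$. It is the identity outside $O$, so it maps $O$ onto itself. Its Jacobian is $j_y=1+y\cdot\nabla r$. The function $u_y=u\circ\Phi_y^{-1}$ satisfies $Du_y=(\Phi_y)_\#(\nu_y|Du|)$, where
\begin{equation}\label{eq:cof}
\nu_y=(\operatorname{cof}\nabla\Phi_y)\nu=j_y\nu-(y\cdot\nu)\nabla r=(1+y\cdot\xi)\nu-(y\cdot\nu)\xi,\qquad\xi:=\pi_\nu\nabla r.
\end{equation}
Both $j_y$ and $|\nu_y|$ lie in $[1/2,2]$. Fix an even probability density $\omega\in C_c^\infty(B(0,1))$ with $\omega\ge c$ on $B(0,2/3)$. Our first competitor is
\[
V=\int u_y\,\omega(y)\dd y.
\]
Outside $O$ we have $\nabla r=0$, because $r\ge0$. Hence $V=u$ there, and the measures $DV$ and $Du$ agree on $\Omega\setminus O$.

For $x,z\in O$ we always write $y=(z-x)/r(x)$, and we set $K(z,x)=r(x)^{-n}\omega(y)$. Integrals involving $K$ are taken over $O$. The kernel vanishes if $|z-x|\ge r(x)$, and
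\[
\int K(z,x)\dd z=1,\qquad\int K(z,x)j_y(x)\dd x=1.
\]
The second identity is the change of variables $x=\Phi_y^{-1}(z)$. It says that $P_z=K(z,x)j_y(x)\dd x$ is a probability measure. Moreover,
\begin{equation}\label{eq:kernel}
K(z,x)\asymp\tau^{-n}\qquad\text{if }\eta(z)\ge1/4\text{ and }|x-z|\le r(z)/2.
\end{equation}
In $O$ the function $V(z)=\int u\dd P_z$ is smooth, with $\nabla V(z)=\int K\nu_y\dd|Du|$. Put
\[
q(z,x)=\frac{|\nu_y||\nabla u|}{j_y},\qquad m^s(z)=\int K|\nu_y|\dd|D^su|,\qquad m(z)=\int K|\nu_y|\dd|Du|.
\]
Then $m=\int q\dd P_z+m^s\ge|\nabla V|$ and $\int_Om\dd z\le2\mu$. The \emph{Jensen defect} of the smoothing is
\[
\cD(z)=\int\phi(q)\dd P_z+m^s-\phi(|\nabla V|).
\]
The function $\beta_z(t)=\psi(m)+\psi'(m)(t-m)-\psi(t)$ is convex and non-negative, and $\cD$ is the sum of three non-negative terms:
\begin{equation}\label{eq:defect}
\cD=\int\beta_z(q)\dd P_z+\psi'(m)m^s+\bigl[\phi(m)-\phi(|\nabla V|)\bigr].
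\end{equation}

\begin{lemma}\label{lem:smoothing}
We have $E(V)+\int_O\cD\dd z\le E(u)+R(u;O)+CG$.
\end{lemma}

\begin{proof}
A change of variables gives
\[
\TV_\phi(u_y)=\int_\Omega j_y\,\phi\Bigl(\frac{|\nu_y||\nabla u|}{j_y}\Bigr)\dd x+\int_\Omega|\nu_y|\dd|D^su|.
\]
By Fubini's theorem, the average of this quantity with respect to $\omega$ equals $\TV_\phi(V)+\int_O\cD\dd z$.

Let $l_y=1+y\cdot\xi$. Since $\xi\perp\nu$, \eqref{eq:cof} gives $|\nu_y|\le l_y+|\xi|^2$. As $0\le\phi'\le1$, Taylor's formula and \eqref{eq:basic} imply, for $t\ge0$,
\[
j_y\phi\Bigl(\frac{t|\nu_y|}{j_y}\Bigr)\le j_y\phi\Bigl(\frac{tl_y}{j_y}\Bigr)+t|\xi|^2
\le j_y\phi(t)+t\phi'(t)(l_y-j_y)+Cw(t)|\nabla r|^2+t|\xi|^2.
\]
Both $j_y$ and $l_y$ have average $1$, because $\omega$ is even. Hence $\TV_\phi(V)+\int_O\cD\dd z\le\TV_\phi(u)+CG$. Finally, $D^jV$ is the restriction of $D^ju$ to $\Omega\setminus O$, so $R(V;\Omega)=R(u;\Omega\setminus O)$.
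\end{proof}

The errors in the next three lemmas are bounded by
\[
\Xi=\int_O\cD\dd z+G+\delta^a\mu.
\]
Let $e(z)=\nabla V(z)/|\nabla V(z)|$, or a fixed unit vector where $\nabla V(z)=0$, and define
\[
X(z)=\int K(z,x)|\nu(x)-e(z)|^2\dd|Du|(x)+\int K(z,x)\,w(|\nabla u(x)|)\dd x.
\]

\begin{lemma}\label{lem:defect}
On $Z$ we have $m\ge c/\delta$ and $m-|\nabla V|\le2\cD$. Moreover,
\[
\int_Z\bigl(X+w(m)\bigr)\dd z\le C\Xi.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:indicator}(ii) and \eqref{eq:kernel}. It implies $w(m)\le C\delta^am$ on $Z$, so $\int_Zw(m)\dd z\le C\delta^a\mu$. We choose $\bar\delta$ so small that it also implies $\phi(m)\ge m/2$. By convexity,
\[
\cD\ge\phi(m)-\phi(|\nabla V|)\ge\frac{\phi(m)}m\bigl(m-|\nabla V|\bigr),
\]
which gives the second bound. Next,
\[
m-|\nabla V|=\frac12\int K|\nu_y|\,\Bigl|\frac{\nu_y}{|\nu_y|}-e\Bigr|^2\dd|Du|,\qquad\Bigl|\frac{\nu_y}{|\nu_y|}-\nu\Bigr|\le C|\xi|.
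\]
On $Z$, the first term of $X$ is therefore at most $C\cD+C\int K|\xi|^2\dd|Du|$. Its integral is at most $C\Xi$.

For the second term, observe that
\[
\beta_z(t)\ge\beta_z(t)-\beta_z(2t)\ge t\psi'(2t)-t\psi'(m).
\]
Thus $w(t)\le C\beta_z(t)+Ct\psi'(m)$. Since $q\asymp|\nabla u|$, integration against $P_z$ and \eqref{eq:defect} bound the second term of $X$ by $C\cD+Cw(m)$.
\end{proof}

\paragraph{Creating jumps}
The second competitor turns part of the slope of $V$ on $Z$ into jumps of height comparable to $h$.

\begin{lemma}\label{lem:stairs}
For almost every $\alpha\in(0,1)$ there is $W_\alpha\in\BV(\Omega)$ with $|W_\alpha-V|\le h\mathbf 1_Z$, such that
\[
\int_0^1E(W_\alpha)\dd\alpha+ch^b|Du|(T)\le E(V)+C\Xi.
\]
Moreover, $|Z|\le C\delta$.
\end{lemma}

\begin{proof}
The bound on $|Z|$ follows from $m\ge c/\delta$ on $Z$ and $\int_Om\dd z\le2\mu$. Let $\zeta=c_2\Theta(2\eta)\Theta(4f)$. This function is supported in the compact set $Z$ and equals $c_2$ on $Z'$. Since $h|\nabla\zeta|\le Cc_2/\delta$, we can fix the constant $c_2\in(0,1/4]$ so that $h|\nabla\zeta|\le m/4$ on $Z$. Define
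\[
W_\alpha=V+h\zeta\,S(V/h+\alpha),\qquad S(t)=\lfloor t\rfloor-t+\tfrac12.
\]
For almost every $\alpha$, the set $O\cap\{V/h+\alpha\in\mathbb Z\}$ is a smooth hypersurface, across which $W_\alpha$ jumps by $h\zeta$. Elsewhere in $O$, the function $W_\alpha$ is smooth with gradient $(1-\zeta)\nabla V+hS\nabla\zeta$. The coarea formula gives
\begin{equation}\label{eq:average}
\int_0^1E(W_\alpha)\dd\alpha-E(V)=\int_Z\Bigl(Y-\frac{\rho(h\zeta)}h|\nabla V|\Bigr)\dd z,
\end{equation}
where
\[
Y=\int_{-1/2}^{1/2}\phi\bigl(|(1-\zeta)\nabla V+th\nabla\zeta|\bigr)\dd t+\zeta|\nabla V|-\phi(|\nabla V|).
\]

We first show that $\int_ZY\dd z\le C\Xi$. Where $|\nabla V|<m/2$, Lemma~\ref{lem:defect} gives $Y\le Cm\le C\cD$. Where $|\nabla V|\ge m/2$, the component of $(1-\zeta)\nabla V+th\nabla\zeta$ along $e$ is
\[
A(t)=(1-\zeta)|\nabla V|+th\,e\cdot\nabla\zeta\ge m/4.
\]
The length of this vector is thus at most $A(t)+Ch^2|\pi_e\nabla\zeta|^2/m$. Also,
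\[
\phi(A(t))-\phi(|\nabla V|)\le A(t)-|\nabla V|+m\psi'(m/4),
\]
and the mean of $A(t)-|\nabla V|$ is $-\zeta|\nabla V|$. Using $m\ge c/\delta$, we obtain
\[
Y\le Cw(m)+\frac{Ch^2}m|\pi_e\nabla\zeta|^2\le Cw(m)+\frac C\delta\tau^2|\pi_e\nabla f|^2+Cm|\pi_e\nabla r|^2.
\]
By Lemma~\ref{lem:indicator}(iii) and \eqref{eq:kernel}, the middle term is at most $CX$. For the last term,
\[
m(z)|\pi_{e(z)}\nabla r(z)|^2\le CX(z)+C\int K(z,x)|\pi_{\nu(x)}\nabla r(z)|^2\dd|Du|(x).
\]
We integrate over $Z$ and use \eqref{eq:G} and Lemma~\ref{lem:defect}. This proves $\int_ZY\dd z\le C\Xi$.

It remains to estimate the gain in \eqref{eq:average}. On $Z'$ we have
\[
\frac{\rho(h\zeta)}h|\nabla V|\ge ch^b|\nabla V|\ge ch^b(m-2\cD).
\]
By \eqref{eq:c0} and \eqref{eq:kernel}, $\int_{Z'}K(z,x)\dd z\ge c$ for $x\in T$. Hence $\int_{Z'}m\dd z\ge c|Du|(T)$. Since $h\le1$, the conclusion follows.
\end{proof}

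\paragraph{The next cutoff}
We now cut out the steep region. The factor $(\tau_+/\tau)^2$ below is what makes the iteration contract.

\begin{lemma}\label{lem:cutoff}
Let $0<\tau_+\le c_0\tau$ and $\eta_+=\Theta(\eta)\Theta(1-f)$, extended by zero. Then:
\begin{enumerate}
\item $\{\eta_+>0\}$ is contained in $O$ and consists of $(h,\tau)$-mild points;
\item $\eta_+=1$ on $\{\eta=1\}\setminus T$;
\item $\tau_+|\nabla\eta_+|\le C\tau_+/\tau$ and $G(\tau_+,\eta_+)\le C(\tau_+/\tau)^2\,\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the last estimate does not follow directly from the definitions and Lemma~\ref{lem:indicator}. We have
\[
\nabla(\tau_+\eta_+)=\frac{\tau_+}\tau\Bigl[\Theta'(\eta)\Theta(1-f)\nabla r-\Theta(\eta)\Theta'(1-f)\,\tau\nabla f\Bigr].
\]
We estimate separately the contributions to \eqref{eq:G} of the two terms in the bracket. The first contributes at most $CG$, since $\tau_+\le\tau$. The second is bounded and vanishes outside $T'=T\cap\{f\le1/2\}$.

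Let $\{z_i\}$ be a $c_0\tau$-net of $T'$, and let $B_i=B(z_i,2c_0\tau)$. Each $z_i$ is mild, so $|Du|(B_i)\le h\tau^{n-1}$. The balls $B(z_i,c_0\tau/2)$ are disjoint and contained in $Z'$. In each of them choose a point $z_i'$ at which $X$ does not exceed its mean on that ball. Lemma~\ref{lem:defect} gives
\[
\sum_i\tau^nX(z_i')\le C\Xi.
\]
Since $\eta(z_i')\ge3/8$, we have $K(z_i',\cdot)\ge c\tau^{-n}$ on $B(z_i',3\tau/16)$. This ball contains $B(z,\tau/8)$ for every $z\in B(z_i,c_0\tau)$, and in particular it contains $B_i$.

Suppose that $z\in T'$ and $|x-z|\le\tau_+$. For some $i$ we have $z\in B(z_i,c_0\tau)$ and $x\in B_i$. Lemma~\ref{lem:indicator}(iii) with $e=e(z_i')$ then gives
\[
\tau^2|\pi_{\nu(x)}\nabla f(z)|^2\le\frac{C\tau^nX(z_i')}{h\tau^{n-1}}+C|\nu(x)-e(z_i')|^2.
\]
The integral of the right-hand side over $B_i$ with respect to $|Du|$ is at most $C\tau^nX(z_i')$. Likewise, $\int_{B_i}w(|\nabla u|)\dd x\le C\tau^nX(z_i')$. Summing over $i$ bounds the contribution of the second term to both integrals in \eqref{eq:G} by $C\Xi$.
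\end{proof}

\paragraph{The mild region}
Where $u$ is not steep, the Jensen defect itself controls the singular part. Put $I(\sigma)=\int_0^1(\sigma+t)^{-a}\dd t$. If $a\ge1$, then $I(\sigma)\to\infty$ as $\sigma\to0^+$.

\begin{lemma}\label{lem:mild}
Let $0<\sigma\le1$. Let $Q$ be the set of points $z$ such that $\eta(z)=1$, $f(z)<1$, and
\begin{equation}\label{eq:fraction}
|D^au|(B(z,\tau/64))\le\sigma|D^su|(B(z,\tau/64)).
\end{equation}
Then $\delta^aI(\sigma+\delta)\,|D^su|(Q)\le C\int_O\cD\dd z$.
\end{lemma}

\begin{proof}
Let $\{z_i\}$ be a $\tau/64$-net of $Q$, and let $B_i=B(z_i,\tau/64)$. Fix $z\in B(z_i,\tau/128)$. By \eqref{eq:kernel}, $K(z,\cdot)\asymp\tau^{-n}$ on $B_i$, so $P_z(B_i)\asymp1$. Set
\[
t_1=\frac1{P_z(B_i)}\int_{B_i}q\dd P_z,\qquad t_2=\frac1{P_z(B_i)}\int_{B_i}K|\nu_y|\dd|D^su|\asymp\tau^{-n}|D^su|(B_i).
\]
The point $z_i$ is mild and satisfies \eqref{eq:fraction}, so $t_2\le C/\delta$ and $t_1\le C\sigma/\delta$. Restrict the first two terms of \eqref{eq:defect} to $B_i$. Jensen's inequality and the concavity of $\psi$ give
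\[
\cD(z)\ge c\bigl[\beta_z(t_1)+\psi'(m)t_2\bigr]\ge c\bigl[\psi(t_1+t_2)-\psi(t_1)\bigr]=ct_2\int_0^1\psi'(t_1+tt_2)\dd t.
\]
By \eqref{eq:basic}, this is at least $c\tau^{-n}|D^su|(B_i)\,\delta^aI(\sigma+\delta)$. We conclude by integrating over the disjoint balls $B(z_i,\tau/128)$ and summing.
\end{proof}

\subsection{Iteration over the scales}\label{sec:iteration}

\begin{proof}[Proof of Theorem~\ref{thm:sbv}]
In case (iii) we are free to replace $(p,\gamma)$ by $(1,2)$, and we do so. In all three cases we then have
\[
\vartheta:=\gamma b\Bigl(\frac1b+\frac1{pa}-\frac1\gamma\Bigr)\ge0,\qquad\frac1a+\frac1b>\frac12,
\]
and $\vartheta=0$ occurs only in case (ii).

\emph{Step 0: the case $p=\infty$.} Here $n=1$ and $b<\gamma$. Suppose $D^cu\ne0$. Up to a change of sign, the restriction of $(D^cu)^+$ to some interval compactly contained in $\Omega$ has mass $m_0>0$. Let $\chi$ be the distribution function of this restriction. For an integer $N\ge m_0$, put $h=m_0/N$ and $v=u-\chi+h\lfloor\chi/h+1/2\rfloor$. This replaces Cantor mass $m_0$ by $N$ jumps of height $h$. Since $\theta$ is subadditive, $E(v)\le E(u)-N\rho(h)$. Thus \eqref{eq:almost} gives $m_0h^b\le Ch^\gamma$, which is false for large $N$. From now on $p<\infty$.

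\emph{Step 1: choice of the scales.} Let $S\subset\Omega$ be a compact set with $|D^au|(S)=|D^ju|(S)=0$. By inner regularity, it suffices to prove that $|D^cu|(S)=0$. Choose an open set $U$ with $S\subset U\subset\Omega$, and $\eta_0\in C_c^\infty(U;[0,1])$ with $\eta_0=1$ on $S$.

The condition $1/a+1/b>1/2$ means that the interval $(b/2,1+b/a)$ is non-empty. Let $s$ be its midpoint, and let $d=a+b-as>0$. Given small $\kappa,\eps>0$ and a large integer $N$, define for $0\le k\le N$
\[
h_k=\kappa^k,\qquad\eps_k=\eps\kappa^{d(N-k)},\qquad\delta_k=(\eps_kh_k^b)^{1/a},\qquad\tau_k=\delta_kh_k.
\]
Then $\tau_{k+1}/\tau_k=\kappa^s$ and $\delta_k\le\eps^{1/a}$. Moreover, $\tau_0$, $\tau_N$, and $\delta_N$ tend to $0$ as $N\to\infty$. We require
\[
\eps^{1/a}\le\bar\delta,\qquad\kappa^d\le1/2,\qquad\kappa^s\le c_0,\qquad C\kappa^s\le1/100,
\]
with $C$ as in Lemma~\ref{lem:cutoff}(iii). In particular, $\sum_k\eps_k\le2\eps$.

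For $N$ large, $(h_0,\tau_0,\eta_0)$ is admissible. Lemma~\ref{lem:cutoff} then produces $\eta_1,\dots,\eta_N$ in turn, and all the triples $(h_k,\tau_k,\eta_k)$ are admissible. The objects of Section~\ref{sec:scale} associated with them carry the index $k$. Constants denoted by $C_\kappa$ may depend on $\kappa$, while those denoted by $C$ do not. Neither depends on $\eps,N,U,\eta_0$.

\emph{Step 2: the fidelity and the jumps that are lost.} Put $\Pi_k=(h_k^p\delta_k)^{\gamma/p}$ and $\Pi_{-1}=\Pi_0$. We claim that
\begin{align}
\|V_k-u\|_p^\gamma&\le C\Pi_{k-1}&&(0\le k\le N),\label{eq:fidelity}\\
R(u;O_k)&\le C\int_{U\cap\{|[u]|\le C_0h_{k-1}\}}|[u]|^{1+b}\dd\Hn+C\Pi_{k-1}&&(1\le k\le N).\label{eq:jumps}
\end{align}
For $k=0$ we have $\|u_y-u\|_1\le C\tau_0|Du|(\Omega)$. Since $u$ is bounded and $h_0=1$, \eqref{eq:fidelity} follows.

For $k\ge1$, take a $\tau_{k-1}/128$-net $\{z_i\}$ of $O_k$, and let $B_i=B(z_i,\tau_{k-1}/64)$. The points $z_i$ are $(h_{k-1},\tau_{k-1})$-mild, so \eqref{eq:poincare} gives
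\begin{equation}\label{eq:oscillation}
\sum_i\int_{B_i}|u-u_{B_i}|^p\dd x\le Ch_{k-1}^p\delta_{k-1}.
\end{equation}
At step $k$, the map $\Phi_y^{-1}$ moves points by at most $\tau_k\le\tau_{k-1}/128$. It therefore sends $B(z_i,\tau_{k-1}/128)$ into $B_i$. Hence $\|u_y-u\|_p^p$ is bounded by a constant times \eqref{eq:oscillation}, which proves \eqref{eq:fidelity}.

Next, divide the balls $B_i$ into $C(n)$ disjoint families. For each family, apply Lemma~\ref{lem:truncation} in all of its balls at once. The resulting competitor $v$ satisfies $\|v-u\|_p^\gamma\le C\Pi_{k-1}$ by \eqref{eq:oscillation}. Using \eqref{eq:almost} and summing over the families, we get
\[
\int_{O_k\cap\{|[u]|>C_0h_{k-1}\}}|[u]|\dd\Hn\le C\Pi_{k-1}.
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:jumps}.

Now set
\[
\Gamma_k=h_k^{-b}G_k,\qquad\Delta_k=h_k^{-b}\bigl(R(u;O_k)+\Pi_{k-1}+\Pi_k\bigr),\qquad A_N=\Gamma_0+\sum_{k=0}^N\Delta_k.
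\]
For each $t>0$, the sum of $(t/h_k)^b$ over those $k\ge1$ with $t\le C_0h_{k-1}$ is at most $C_\kappa$. Also $R(u;O_0)\le|D^ju|(U)$. Therefore \eqref{eq:jumps} gives
\[
\sum_{k=0}^N\Delta_k\le C_\kappa|D^ju|(U)+C_\kappa\sum_{k=0}^Nh_k^{-b}\Pi_k,\qquad h_k^{-b}\Pi_k=\eps_k^{\gamma/(pa)}h_k^\vartheta.
\]
If $\vartheta>0$, the last sum is at most $(N+1)\kappa^{cN}$. If $\vartheta=0$, it is at most $C_\kappa\eps^{\gamma/(pa)}$. Finally, $\Gamma_0\le2\tau_0^2\|\nabla\eta_0\|_\infty^2\,\mu\to0$ as $N\to\infty$. We conclude that
\begin{equation}\label{eq:A}
A:=\limsup_{N\to\infty}A_N\le C_\kappa|D^ju|(U)+
\begin{cases}0&\text{if }\vartheta>0,\\ C_\kappa\eps^{\gamma/(pa)}&\text{if }\vartheta=0.\end{cases}
\end{equation}

\emph{Step 3: the contraction.} Test \eqref{eq:almost} with $V_k$. Lemma~\ref{lem:smoothing} and \eqref{eq:fidelity} give
\begin{equation}\label{eq:D}
h_k^{-b}\int_{O_k}\cD_k\dd z\le C(\Gamma_k+\Delta_k),\qquad\text{hence}\qquad h_k^{-b}\,\Xi_k\le C(\Gamma_k+\Delta_k+\eps_k\mu).
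\end{equation}
The functions of Lemma~\ref{lem:stairs} satisfy $\|W_{k,\alpha}-u\|_p^\gamma\le C(\Pi_{k-1}+\Pi_k)$. Test \eqref{eq:almost} with them and average in $\alpha$. By Lemmas~\ref{lem:smoothing} and~\ref{lem:stairs} and by \eqref{eq:D},
\begin{equation}\label{eq:T}
|Du|(T_k)\le C(\Gamma_k+\Delta_k+\eps_k\mu).
\end{equation}
For $k<N$, Lemma~\ref{lem:cutoff}(iii) and \eqref{eq:D} give
\[
\Gamma_{k+1}\le\bar\kappa\,(\Gamma_k+\Delta_k+\eps_k\mu),\qquad\bar\kappa:=C\kappa^{2s-b}.
\]
Since $2s>b$, we have $\bar\kappa\to0$ as $\kappa\to0$, and we may assume $\bar\kappa\le1/2$. Summing over $k$ and absorbing, we obtain
\begin{equation}\label{eq:Gamma}
\sum_{k=1}^N\Gamma_k\le2\bar\kappa\,(A_N+2\eps\mu).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:T} and \eqref{eq:Gamma}, the mass of all the steep regions satisfies
\[
\sum_{k=0}^N|Du|(T_k)\le C(A_N+\eps\mu).
\]
Fix $\sigma\in(0,1]$, and let $Q_N$ be the set of Lemma~\ref{lem:mild} at the last scale. There $\delta_N^a=\eps h_N^b$, so \eqref{eq:D} and \eqref{eq:Gamma} give
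\[
\eps\,I(\sigma+\delta_N)\,|D^su|(Q_N)\le C(A_N+\bar\kappa\eps\mu).
\]
By Lemma~\ref{lem:cutoff}(ii), a point of $S$ outside $T_0\cup\dots\cup T_N$ satisfies $\eta_N=1$ and $f_N<1/4$. It belongs to $Q_N$ unless \eqref{eq:fraction} fails for $\tau=\tau_N$. By Besicovitch's differentiation theorem, the $|D^su|$-measure of the set of points of $S$ where it fails tends to $0$ as $N\to\infty$. Therefore
\begin{equation}\label{eq:final}
|D^cu|(S)\le C(A+\eps\mu)+\frac C{I(\sigma)}\Bigl(\frac A\eps+\bar\kappa\mu\Bigr).
\end{equation}
When $U$ decreases to $S$, we have $|D^ju|(U)\to0$ and $\mu\to|D^cu|(S)$.

If $\vartheta>0$, take $\sigma=1$ and let $U$ decrease to $S$. Then \eqref{eq:A} and \eqref{eq:final} give
\[
|D^cu|(S)\le C(\eps+\bar\kappa)|D^cu|(S).
\]
For $\eps$ and $\kappa$ small this forces $|D^cu|(S)=0$.

If $\vartheta=0$, then $a\ge1$. Let first $\sigma\to0$, so that $I(\sigma)\to\infty$, and then let $U$ decrease to $S$. We obtain
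\[
|D^cu|(S)\le C_\kappa\eps^{\gamma/(pa)}+C\eps|D^cu|(S).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{Consequences for the regularization problem}

If $g$ is bounded, so is every minimizer $u$ of $F$. This is clear for $p=\infty$. For $p<\infty$, truncation at $\pm\|g\|_\infty$ does not increase $E$, and it strictly decreases the fidelity unless $\|u\|_\infty\le\|g\|_\infty$.

Minimizers exist if $\Omega$ has Lipschitz boundary. Indeed, a truncated minimizing sequence is bounded in $\BV(\Omega)$, by \eqref{eq:basic} and because $\theta(t)/t$ is bounded away from zero on bounded intervals. Moreover, $E$ is sequentially weakly$^*$ lower semicontinuous in $\BV(\Omega)$ \cite[Theorem~5.4]{AFP}.

\begin{corollary}\label{cor:min}
Let $(\phi,\theta)$ be of type $(a,b)$, $g\in L^\infty(\Omega)$, $\lambda>0$, $0<\gamma\le1$, and $1\le p\le n/(n-1)$. Assume (i) or (ii) of Theorem~\ref{thm:sbv}. Then every minimizer of $F$ belongs to $\SBV(\Omega)$. In particular, an input with non-zero Cantor part is not a minimizer for any $\lambda$.
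\end{corollary}

\begin{proof}
Since $\gamma\le1$, we have $\|v-g\|_p^\gamma\le\|u-g\|_p^\gamma+\|v-u\|_p^\gamma$. Every minimizer $u$ of $F$ is thus a $(\lambda,p,\gamma)$-minimizer.
\end{proof}

\begin{corollary}\label{cor:Q3}
Let $(\phi,\theta)$ be of type $(a,b)$ with $1/a+1/b\ge1$. Let $g\in L^\infty(\Omega)$, $p\in[1,\infty)$, and $\lambda,\gamma>0$. Then every minimizer $u\ne g$ of $F$ belongs to $\SBV(\Omega)$. In particular, if $g\in\SBV(\Omega)\cap L^\infty(\Omega)$, then all minimizers belong to $\SBV(\Omega)$.
\end{corollary}

\begin{proof}
Given $v\in\BV(\Omega)$, let $\tilde v$ be its truncation at $\pm\|g\|_\infty$. Put $t=\|\tilde v-g\|_p^p$ and $t_0=\|u-g\|_p^p>0$. The number $t$ stays in a bounded interval. Hence, with constants independent of $v$,
\[
t^{\gamma/p}-t_0^{\gamma/p}\le C|t-t_0|\le C\|\tilde v-u\|_1\le C\|v-u\|_1.
\]
Since $F(u)\le F(\tilde v)$ and $E(\tilde v)\le E(v)$, the function $u$ is a $(\Lambda,1,1)$-minimizer for some $\Lambda$. Theorem~\ref{thm:sbv} applies, because the equality $1/a+1/b=1$ implies $a>1$.
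\end{proof}

\section{An input with Cantor part is the minimizer}\label{sec:cantor}

On the other side of the threshold we use a radial Cantor function whose gaps are filled with steep slopes. We first calibrate it for the convex functional $\TV_\phi$. We then show that the concavity of $\theta$ is too weak to destroy its minimality.

\begin{theorem}\label{thm:cantor}
Let $\Omega\subset\R^n$ be a non-empty bounded open set, let $(\phi,\theta)$ be of type $(a,b)$, and let $0<\gamma\le1$ and $p\in[1,\infty]$ satisfy
\[
\frac1\gamma>\frac1b+\frac1{pa}.
\]
Put $\alpha=a/(a+b)$. Then there is $g\in\BV(\Omega)\cap C^{0,\alpha}(\overline\Omega)$ with $D^cg\ne0$ which is the unique minimizer of $F$ for every sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
Let $\beta=\alpha+(1-\alpha)/p$. The assumption is equivalent to
\[
b\alpha=a(1-\alpha)>\gamma\beta.
\]
Fix $s\in(0,1-\alpha)$ with $as>\gamma\beta$. In this proof, constants may depend on all the data and on $g$, but not on $v$, $t$, or $\tau$.

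\emph{Step 1: the input.} Let $\mathcal C\subset[2,3]$ be the symmetric Cantor set with contraction ratio $2^{-1/\alpha}$, and let $\mathfrak m$ be its natural probability measure. For every interval $J$ and $0<t\le|J|\le3$ we have the elementary bounds
\[
\mathfrak m(J)\le C|J|^\alpha,\qquad\bigl|J\cap\{\dist(\cdot,\mathcal C)\le t\}\bigr|\le C|J|^\alpha t^{1-\alpha}.
\]
Put $M(t)=(t^{-s}-1)_+$. Since $s<1-\alpha$, a dyadic sum shows that the integral of $M(\dist(\cdot,\mathcal C))$ over $J$ is at most $C|J|^{1-s}\le C|J|^\alpha$.

Take a ball $B(x_0,5\ell)\Subset\Omega$. Write $\hat x=|x-x_0|/\ell$, $e=(x-x_0)/|x-x_0|$, and $d=\dist(\hat x,\mathcal C)$. Define
\[
g(x)=\ell\,\mathfrak m([0,\hat x])+\ell\int_0^{\hat x}M(\dist(t,\mathcal C))\dd t.
\]
Then $g\in\BV(\Omega)\cap C^{0,\alpha}(\R^n)$ and $\nabla g=M(d)e$. The measure $D^cg=e|D^cg|$ is non-zero and concentrated on $\{d=0\}$. We fix $\ell$ so small that $H=\max g$ satisfies $2LH^b\le1$. In particular $H\le1$, and $\theta(t)\ge t/2$ on $[0,H]$.

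\emph{Step 2: the convex functional.} We claim that, for some $\Lambda_0$,
\begin{equation}\label{eq:convex}
\TV_\phi(g)\le\TV_\phi(v)+\Lambda_0\|v-g\|_p^\gamma\qquad\text{for all }v\in\BV(\Omega).
\end{equation}
Take $\chi\in C_c^\infty((0,5);[0,1])$ with $\chi=1$ on $[1,4]$. For $0<\tau\le1$ set
\[
\xi_\tau=M(\max\{d,\tau\})\,e,\qquad\sigma_\tau=\chi(\hat x)\,\phi'(|\xi_\tau|)\,e.
\]
The field $\sigma_\tau$ is Lipschitz and compactly supported, and $|\sigma_\tau|\le1$. It is a subgradient of $\phi(|\cdot|)$ at $\xi_\tau$, because $\xi_\tau=0$ wherever $\chi(\hat x)<1$. Hence
\[
\TV_\phi(v)\ge\int_\Omega\sigma_\tau\cdot\mathrm dDv+\int_\Omega\bigl(\phi(|\xi_\tau|)-\sigma_\tau\cdot\xi_\tau\bigr)\dd x.
\]
For $v=g$ the two sides differ only through the set $\{d<\tau\}$, and by at most $\psi'(M(\tau))|Dg|(\Omega)\le C\tau^{as}$. Subtracting and integrating by parts, we get
\[
\TV_\phi(g)-\TV_\phi(v)\le C\tau^{as}+\int_\Omega|\operatorname{div}\sigma_\tau|\,|v-g|\dd x.
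\]
The upper bound on $\phi''$ gives $|\operatorname{div}\sigma_\tau|\le C+Cd^{as-1}\mathbf 1_{\{\tau<d<1\}}$. Also $|\{d\le t\}|\le Ct^{1-\alpha}$ for $t\le1$. Let $p'$ be the conjugate exponent of $p$. Summing over the dyadic numbers $t\in[\tau,1]$, we find
\[
\|\operatorname{div}\sigma_\tau\|_{p'}\le C\sum_tt^{as-\beta}\le C\tau^{(\gamma-1)\beta}\sum_tt^{as-\gamma\beta}\le C\tau^{(\gamma-1)\beta}.
\]
If $0<\|v-g\|_p\le1$, the choice $\tau=\|v-g\|_p^{1/\beta}$ proves \eqref{eq:convex}. Otherwise \eqref{eq:convex} holds as soon as $\Lambda_0\ge\TV_\phi(g)$.

\emph{Step 3: the jumps of a competitor.} We show that, for some $\Lambda_1$,
\begin{equation}\label{eq:goal}
E(g)\le E(v)+\Lambda_1\|v-g\|_p^\gamma\qquad\text{for all }v\in\BV(\Omega).
\end{equation}
This proves the theorem for $\lambda>\Lambda_1$. By truncation we may assume $0\le v\le H$. We may also assume $E(v)\le E(g)$. Put $\eps=\|v-g\|_p$ and
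\[
B=\TV_\phi(v)-\TV_\phi(g)+\Lambda_0\eps^\gamma\ge0,\qquad m(t)=\int_{\{|[v]|>t\}}|[v]|\dd\Hn\le2E(g).
\]
For $0<t<H$, mollification provides $g_t$ with $\|g_t-g\|_\infty\le t/8$ and $|\nabla g_t|\le Ct^{1-1/\alpha}$. Let
\[
v_t=\min\bigl\{\max\{v,\ g_t-t/4\},\ g_t+t/4\bigr\},\qquad A_t=\{|v-g|>t/8\}.
\]
Then $|v_t-g|\le|v-g|$, and $v_t=v$ outside $A_t$. Moreover, $|D^cv_t|\le|D^cv|$ and $|[v_t]|\le\min\{|[v]|,t/2\}$. Therefore
\[
\TV_\phi(v_t)\le\TV_\phi(v)-\tfrac12m(t)+Ct^{1-1/\alpha}|A_t|.
\]
Apply \eqref{eq:convex} to $v_t$, and recall that $m$ is bounded. This gives
\[
m(t)\le2B+C\min\{1,t^{1-1/\alpha}|A_t|\}\le2B+C\bigl(\eps t^{-\beta/\alpha}\bigr)^\gamma.
\]
For $p<\infty$, the last step uses Chebyshev's inequality in the form $t^{1-1/\alpha}|A_t|\le C(\eps t^{-\beta/\alpha})^p$, together with $\gamma\le p$. For $p=\infty$, it uses that $\beta=\alpha$ and that $|A_t|=0$ when $t\ge8\eps$.

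Since $b\alpha>\gamma\beta$, we can integrate in $t$:
\[
R(v;\Omega)\le L\int_{J_v}|[v]|^{1+b}\dd\Hn=Lb\int_0^Ht^{b-1}m(t)\dd t\le2LH^bB+C\eps^\gamma\le B+C\eps^\gamma.
\]
Thus $E(v)=\TV_\phi(v)-R(v;\Omega)\ge\TV_\phi(g)-(\Lambda_0+C)\eps^\gamma$. As $g$ is continuous, $\TV_\phi(g)=E(g)$, and \eqref{eq:goal} follows.
\end{proof}

\begin{remark}\label{rmk:sharp}
Let $0<\gamma\le1$ and $a\ge1$, and let $p\in[1,n/(n-1)]$ be finite. By Corollary~\ref{cor:min} and Theorem~\ref{thm:cantor}, all minimizers of $F$ are in $\SBV(\Omega)$, for all bounded inputs and all $\lambda$, if and only if
\[
\frac1\gamma\le\frac1b+\frac1{pa}.
\]
For $p=\gamma=1$ this equivalence holds for all $a,b>0$.

The two pairs used in \cite{LMS}, namely $\bigl(t-\log(1+t),\log(1+t)\bigr)$ and $\bigl(\sqrt{1+t^2}-1,\sqrt{1+2t}-1\bigr)$, have types $(1,1)$ and $(2,1)$. In the above range they admit minimizers with Cantor part exactly for $\gamma<p/(p+1)$ and $\gamma<2p/(2p+1)$, respectively. The pair $\bigl(\sqrt{1+t^2}-1,\arctan t\bigr)$ has type $(2,2)$. With this pair, Cantor parts never occur for the fidelity $\|u-g\|_1$, but they do occur for $\|u-g\|_p$ with any $p>1$.
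\end{remark}

\end{document}
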